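# The price of p-value aggregation in class-conditional conformal prediction with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When several observations of one instance are available, a conformal set can be built by computing one p-value per observation and per label, then aggregating label by label. We determine how small such sets can be when both the score and the aggregation rule are optimized. Take $K$ classes at pairwise total variation distance at least $\delta$, $n$ calibration points per class and $m$ observations, and put $\lambda=\delta^2\min(n,m)$. We construct a score with which monotone aggregation keeps $O(K/\lambda)$ wrong labels on average. We prove that this is the minimax order once $K$ exceeds roughly $\lambda^3$, up to a constant if $K\le\min(n,m)^{3/2}$ and up to logarithms beyond. In the first range the hard classes are Gaussian, and non-monotone rules gain at most one logarithm. In contrast, a vote over pairwise scores has the same coverage and keeps $O(Ke^{-\lambda/24})$ wrong labels. It can thus remove every wrong label with probability tending to one on problems where every aggregation set keeps at least of order $K^{2/3}$ of them.

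## 1 Introduction

A user who submits more pictures of a plant expects the list of candidate species to shrink quickly. Fermanian, Hebiri and Salmon (2025), hereafter FHS, build such lists with class-conditional coverage. For each label, they turn every picture into a conformal p-value and aggregate the results. Their guarantee holds for every score and every aggregation function, and they compare set sizes experimentally.

This leaves open how much a better score or a better aggregation function could achieve. We show that, with many classes, the method has a limit that neither choice removes. It tests each label through a single real score, which has to separate that label from all its competitors at once.

**Setting.** A *problem* consists of laws $P_1,\dots,P_K$ on a space $\mathcal X$, with $K\ge2$. It is *$\delta$-separated* if $d_{TV}(P_y,P_z)\ge\delta$ for all $y\ne z$. We have $n$ independent calibration points from each $P_y$. The test label $Y$ is uniform. Given $Y=z$, we observe $m$ further independent points from $P_z$. The exchangeability assumption of FHS therefore holds.

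A set $\mathcal C$ is *valid* if $\mathbb P(y\in\mathcal C\mid Y=y)\ge1-\alpha$ for every $y$. We measure it by its expected number of wrong labels,
$$\mathcal E(\mathcal C)=\mathbb E\,|\mathcal C\setminus\{Y\}|.$$

**Notation.** We write $N=\min(n,m)$, $\lambda=N\delta^2$ and $Pf=\int f\,dP$. The level $\alpha\in(0,1)$ is fixed, and $c,C$ denote positive constants depending only on $\alpha$.

**Contributions.**

**1.** We bound from below the probability that a wrong label is kept, for all scores and aggregation rules at once (Section 3).

**2.** We construct problems on which every monotone aggregation set has $\mathcal E\ge cK/\lambda$, and we extend the bound to arbitrary rules (Section 4).

**3.** We prove the matching bound $\mathcal E\le CK/\lambda$ for every separated problem. It needs a new score: the softmax score of the Bayes classifier can keep order $K$ wrong labels for all $n$ and $m$ (Section 5).

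**4.** We show that one score per *pair* of labels restores exponential decay with the same coverage (Section 6).

All proofs are in Appendix A.

## 2 Background and related works

### 2.1 Aggregation sets

Let $s(x,y)$ be a real score. It may be randomized independently at each point. Fix a label $y$. Let $S_1^y,\dots,S_n^y$ be the scores of its calibration points, and $S_1(y),\dots,S_m(y)$ those of the test points. The randomized p-values of FHS are
$$p_j(y)=\frac1n\,\#\bigl\{i:(S_i^y,U_i^y)\ge(S_j(y),U_j)\bigr\},$$
where the $U$'s are independent uniform variables and pairs are ordered lexicographically. When $Y=y$, the vector $\mathbf p(y)$ has a law depending only on $n$ and $m$. We call it the *null law*.

An *aggregation set* keeps each label $y$ with probability $\phi_y(\mathbf p(y))$, for some $\phi_y:[0,1]^m\to[0,1]$. It is *monotone* if each $\phi_y$ is nondecreasing in every coordinate. We allow $s$ and $\phi_y$ to depend on $n$, $m$ and the true laws $P_1,\dots,P_K$.

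Every set $\mathcal C^v_\alpha$ of FHS is a valid aggregation set. Their quantile, Wilcoxon and area rules are monotone, while their $\ell^q$-envelope is not. Their majority, exchangeable majority and Beta-Binomial votes become valid monotone aggregation sets when ties are broken at random, which only shrinks them.

### 2.2 Size of prediction sets

For one observation and known laws, thresholding the Bayes posterior is optimal (Sadinle et al., 2019). Tibshirani et al. (2026) study optimality through hypothesis testing. For batches, Gazin et al. (2024) calibrate both p-value combinations and a joint likelihood ratio statistic, and compare them numerically. We know of no earlier minimax size bound for aggregation sets.

The closest lower bounds concern testing from quantized samples (Shamir, 2014; Acharya et al., 2020). In particular, Pensia et al. (2022) show that a bounded number of bits per sample can raise the cost of identifying one of $K$ laws from $O(\log K)$ to $\Omega(K)$ samples. Here each label has its own real-valued score, and one hard hypothesis contributes at most one wrong label. The lower half of Corollary 1 is an argument of that kind. Theorem 1 requires a constant fraction of the labels to be hard simultaneously.

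| Method | Worst-case $\mathcal E$ | Reference |
|---|---|---|
| Bayes softmax score, best rule | $\Theta(K)$ | Proposition 1 |
| Best score, best monotone rule | $\Theta(K/\lambda)$ | Theorems 1, 2 |
| Best score, best rule | $\Omega\bigl(K/(\lambda\log(n+m))\bigr)$ and $O(K/\lambda)$ | Theorems 1, 2 |
| Pairwise vote | $O(Ke^{-\lambda/24})$ | Theorem 3 |

*Table 1. The lower bounds hold in the parameter ranges given in the statements.*

## 3 The p-values of a wrong label

**Key lemma.** Fix a label $y$ and a nonempty set $\mathcal Z$ of other labels, with $P_z\ll P_y$ for $z\in\mathcal Z$. Let $Z$ be uniform on $\mathcal Z$, and define
$$\pi_y=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathbb P(y\in\mathcal C\mid Y=z),\qquad
\omega(p)=\sup_{\substack{f:\mathcal X\to[0,1]\\ P_yf=p}}\mathbb E\,(P_Zf-P_yf)^2 .$$
The function $\omega$ measures how well a single event separates $y$ from a typical competitor. It can be small even if each competitor is far from $y$.

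**Lemma 1.** *Let $J\ge1$ be an integer. Every valid aggregation set satisfies*
$$\pi_y\ge1-\alpha-nm2^{-J}-2^J\sqrt{N\omega(2^{-J})}.\tag{1}$$
*If it is monotone, then also*
$$\pi_y\ge1-\alpha-N2^{-J}-\sum_{j=1}^J\sqrt{2Nj\,2^j\,\omega(2^{-j})}.\tag{2}$$

The last term of (1) is a chi-square contraction bound, as in Acharya et al. (2020). The proof of (2) uses a dyadic decomposition of Rademacher–Menshov type.

**Gaussian classes.** For Gaussian laws, rare events carry little information and the sum in (2) converges.

**Lemma 2.** *Let $P_y=\mathcal N(\mu,I)$ and $P_z=\mathcal N(\mu+\theta_z,I)$ for $z\in\mathcal Z$. Assume that $\mathbb E\langle\theta_Z,w\rangle^2\le\sigma^2\|w\|^2$ for all $w$.*

*(i) If all $\|\theta_z\|^2\le1/J$, every valid aggregation set has $\pi_y\ge1-\alpha-nm2^{-J}-\sigma\sqrt{8NJ}$.*

*(ii) If all $\|\theta_z\|^2\le3/5$, every valid monotone aggregation set has $\pi_y\ge1-\alpha-C_0\sigma\sqrt N$, where $C_0$ is an absolute constant.*

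## 4 Lower bounds for p-value aggregation

### 4.1 General result

**Theorem 1.** *Let $\delta\le1/4$ and $\lambda\ge1$. Choose $\ell$ from the following table.*

| Rules | If $K\le N^{3/2}$ | For any $K$ |
|---|---|---|
| Monotone | $\ell=1$ | $\ell=\log^3N$ |
| Arbitrary | $\ell=\log(n+m)$ | $\ell=nm$ |

*If $K\ge C(\lambda\ell)^3$, there is a $\delta$-separated problem with $K$ classes on which every valid aggregation set of the chosen type, with any score, satisfies*
$$\mathcal E(\mathcal C)\ge\frac{cK}{\lambda\ell}.$$
*For the column $K\le N^{3/2}$, the classes are Gaussian with identity covariance.*

At $K\asymp(\lambda\ell)^3$, the bound is of order $K^{2/3}$.

### 4.2 Construction of the classes

We need many separated classes, each of which is the average of about a fraction $1/q$ of the others, with fluctuations of variance $O(1/q)$. The parameter $q$ will be of order $\lambda\ell$.

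Let $q,Q$ be powers of two with $2\le q\le Q$ and $Q\ge4$. Let $\mathbb F$ be the field with $Q$ elements, $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ its trace, and $V=\mathbb F^2$. Fix an additive subgroup $\Gamma\subset\mathbb F$ of size $q$.

- A *block* is a set $\{u+t(\kappa,\kappa^2):t\in\Gamma\}$, with $u\in V$ and $\kappa\in\mathbb F\setminus\{0\}$.
- A *centre* is a function on $V$ of the form $y(u)=\operatorname{Tr}(a_0u_1u_2+a_1u_1+a_2u_2)+b$, with $a_i\in\mathbb F$ and $b\in\mathbb F_2$.
- A *leaf* is an $\mathbb F_2$-affine function from a block to $\mathbb F_2$.

Centres and leaves will be our labels. For a label $z$, let $R_z$ be the uniform law on its graph in $V\times\mathbb F_2$. We also view $R_z$ as a Euclidean vector.

**Lemma 3.**

*(i) There are $2Q^3$ centres, $Q^2(Q-1)/q$ blocks and $2Q^2(Q-1)$ leaves. The restriction of any centre to any block is a leaf.*

*(ii) Distinct labels satisfy $d_{TV}(R_y,R_z)\ge3/8$ and $\|R_y-R_z\|^2\ge3/(4Q^2)$.*

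*(iii) If $Z$ is the restriction of a centre $y$ to a uniform block, then every real function $g$ satisfies*
$$\mathbb E\,(R_Zg-R_yg)^2\le\frac2q\,R_y(g^2).$$

Part (i) uses the fact that squaring is additive in characteristic two, so that a non-affine function can be affine on every line. This phenomenon is known from low-degree testing and lifted codes (Friedl and Sudan, 1995; Guo et al., 2013). Here it provides as many centres as leaves. The three-level structure resembles the double samplers of Dinur et al. (2019).

## 5 An optimal score for monotone aggregation

### 5.1 Failure of the softmax score

**Proposition 1.** *Let $K=3\cdot2^d-2$ with $d\ge2$. There is a $1/2$-separated problem on which every valid aggregation set with score $1-\mathbb P(Y=y\mid X=x)$ has $\mathcal E\ge(1-\alpha)K/9$, for all $n$ and $m$.*

### 5.2 Construction of the score

**Pairwise comparisons.** In a $\delta$-separated problem, choose Scheffé sets $A_{yy'}$ such that
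$$P_{y'}(A_{yy'})-P_y(A_{yy'})\ge\delta,\qquad A_{y'y}=\mathcal X\setminus A_{yy'}.$$
Given the true label $z$, say that $y'$ *beats* $y$ if $P_z(A_{yy'})-P_y(A_{yy'})\ge\delta/2$. Let $b_y$ be the number of labels that beat $y$. The next lemma is a standard tournament count.

**Lemma 4.** *The $k$-th smallest of the numbers $(b_y)_{y\ne z}$ is at least $k/2$.*

**The envelope.** We aggregate with the one-sided Kolmogorov–Smirnov statistic $D(\mathbf p)=\max_j\,(j/m-p_{(j)})$. Keeping a label when $D\le\tau$ is a monotone rule.

**Lemma 5.** *Let $\tau>0$. Under the null law, $\mathbb P(D>\tau)\le2e^{-N\tau^2/2}$. If some event $\{s(\cdot,y)\ge a\}$ is more probable under $P_z$ than under $P_y$ by at least $\gamma\ge0$, then*
$$\mathbb P\bigl(D(\mathbf p(y))\le\tau\mid Y=z\bigr)\le e^{N\tau^2-N\gamma^2/2}.$$

**Compression.** It remains to merge $K-1$ comparisons into one score. A Gaussian projection preserves the signal but is unbounded. We obtain a bounded substitute by iterating the truncation step of a classical proof of Grothendieck's inequality (see Diestel et al., 1995, Chapter 1).

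**Lemma 6.** *Let $\mathcal S$ be a finite subset of a Euclidean unit ball. There is a random function $W:\mathcal S\to[-1,1]$ such that, for every $\Delta\in\mathbb R^{\mathcal S}$,*
$$\mathbb P\Bigl(\sum_u\Delta(u)W(u)\ge\frac1{12}\Bigl\|\sum_u\Delta(u)\,u\Bigr\|\Bigr)\ge\frac1{16}.$$

Our score places independent copies of $W$ in successive ranges of the real line, so that each copy is read by one threshold.

**Theorem 2.** *For all $K,n,m,\delta$ and every $\delta$-separated problem, there is a score for which the monotone aggregation set*
$$\mathcal C=\Bigl\{y:D(\mathbf p(y))\le\sqrt{2\log(2/\alpha)/N}\Bigr\}$$
*is valid and satisfies $\mathcal E(\mathcal C)\le CK/\lambda$.*

The bound is also sharp when almost no wrong label is tolerated.

**Corollary 1.** *Let $\delta\le1/4$ and $0<\varepsilon<(1-\alpha)/2$. For valid monotone aggregation to achieve $\mathcal E\le\varepsilon$ on every $\delta$-separated problem, $N$ of order $K/\delta^2$ is necessary and sufficient. The constants depend only on $\alpha$ and $\varepsilon$.*

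Thus both the number of observations and the calibration size *per class* must grow linearly in $K$.

## 6 Voting over pairs of labels

For each $y'\ne y$, compute the p-values of label $y$ with the score $\mathbf 1_{A_{yy'}}$. Say that $y'$ *objects* to $y$ if they give $D>\tau$. With $\beta=2e^{-N\tau^2/2}$, define
$$\mathcal C^{\rm pair}=\{y:\text{fewer than }\beta K/\alpha\text{ labels object to }y\}.$$
This combines a Scheffé tournament (Devroye and Lugosi, 2001) with the voting argument of Gasparin and Ramdas (2024). The voters are the competing labels.

**Theorem 3.** *The set $\mathcal C^{\rm pair}$ is valid for every $\tau>0$ and any fixed pairwise scores. On a $\delta$-separated problem, the Scheffé scores and $\tau=\delta/\sqrt{12}$ give*
$$\mathcal E(\mathcal C^{\rm pair})\le\frac{10}{\alpha}\,Ke^{-\lambda/24}.$$

The requirement $K/\delta^2$ of Corollary 1 therefore drops to $O(\log K/\delta^2)$. On the problems of Theorem 1 with $n=m$, $K\asymp m^{3/2}$ and $\lambda\asymp K^{1/3}/\log K$, every valid aggregation set keeps $\Omega(K^{2/3})$ wrong labels, while $\mathcal E(\mathcal C^{\rm pair})\to0$.

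**Remark 1.** Up to ties, $A_{yy'}$ is the set where the Bayes classifier ranks $y'$ above $y$. The vote thus uses the same classifier that fails in Proposition 1. Its validity needs only that the test points be exchangeable with the calibration points of their class.

**Remark 2.** No distribution-free method decays faster than exponentially. Take $P_y=\mathcal N(3\delta e_y,I)$ with $\delta\le1/4$, and let $Y=z\ne y$. Consider the test sample and the calibration sample of $y$. If the smaller one is given the law of the other, validity forces $y$ to be kept with probability at least $1-\alpha$. The likelihood ratio of this change has second moment $e^{18\lambda}$. Cauchy–Schwarz then gives $\mathcal E\ge(1-\alpha)^2(K-1)e^{-18\lambda}$.

## 7 Conclusion and limitations

With many classes, the best worst-case size of a monotone aggregation set decays like $1/\lambda$, although exponential decay is available with the same coverage. Better scores and envelopes cannot close this gap, but keeping the pairwise comparisons separate does.

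Our examples are worst cases with large constants, and we make no claim about the size of the gap on real data. The score of Theorem 2 uses the class laws. We have not determined the order for $K^{1/3}\ll\lambda\ll K$, nor whether the logarithms in Theorem 1 are needed. For non-monotone rules with $K>N^{3/2}$, our bounds rule out exponential decay but differ by a factor $nm$.

## A Proofs

### A.1 Proof of Lemma 1

**Reduction to ranks.** Let $S$ be the score $s(X,y)$ with $X\sim P_y$. To a point with score $a$ and tie-breaker $u$, attach
$$T=\mathbb P(S>a)+(1-u)\,\mathbb P(S=a).$$
Under $P_y$, the variable $T$ has the uniform law $\mathcal U$ on $[0,1]$. Under $P_z$ it has an absolutely continuous distribution function $F_z$. Almost surely, $p_j(y)$ is the fraction of calibration values of $T$ below the $j$-th test value.

For an atomless law $B$ on $\mathbb R$, let $\Phi(B)$ be the probability of keeping $y$ when the calibration values follow $\mathcal U$ and the test values follow $B$. Thus $\pi_y=\mathbb E\,\Phi(F_Z)$. Giving the smaller sample the law of the other produces the null law, so
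$$\Phi(B)\ge1-\alpha-d_{TV}(B^{\otimes N},\mathcal U^{\otimes N}).\tag{3}$$
If $B$ has density $B'$ on $[0,1]$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$d_{TV}(B^{\otimes N},\mathcal U^{\otimes N})\le\sqrt N\,\|B'-1\|_2.\tag{4}$$

For an interval $I\subset[0,1]$, put $\Delta_z(I)=P_z(T\in I)-|I|$. Taking $f(x)=\mathbb P(T\in I\mid X=x)$ shows that $\mathbb E\Delta_Z(I)^2\le\omega(|I|)$.

Let $F_{z,j}$ interpolate $F_z$ linearly between the multiples of $2^{-j}$. Redrawing $T\sim F_z$ uniformly in its dyadic cell of length $2^{-J}$ gives a variable $T'\sim F_{z,J}$.

**Arbitrary rules.** Redrawing the test values leaves the p-values unchanged unless a test value shares a cell with a calibration value. This has probability at most $nm2^{-J}$. Summing over the cells $I$,
$$\mathbb E\|F_{Z,J}'-1\|_2^2=2^J\sum_I\mathbb E\Delta_Z(I)^2\le4^J\omega(2^{-J}).$$
Now (3), (4) and Jensen's inequality give (1).

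**Monotone rules.** We dominate $F_{z,J}$ by a distribution function whose density is close to one.

The difference $F_{z,j}-F_{z,j-1}$ is a sum of tent functions with disjoint interiors. Their peaks are at the odd multiples $t$ of $2^{-j}$, with signed heights
$$h_t=\tfrac12\Delta_z\bigl((t-2^{-j},t]\bigr)-\tfrac12\Delta_z\bigl((t,t+2^{-j}]\bigr).$$
For $z=Z$, we have $\mathbb Eh_t^2\le\omega(2^{-j})$. Put
$$\Lambda_t(r)=\min\Bigl(\frac rt,\frac{1-r}{1-t}\Bigr),\qquad M_j=\max_t|h_t|\Lambda_t .$$
Then $F_{z,j}-F_{z,j-1}\le M_j$. Almost everywhere, $M_j'$ equals one of the $|h_t|\Lambda_t'$. Therefore
$$\mathbb E\|M_j'\|_2^2\le\omega(2^{-j})\sum_t\Bigl(\frac1t+\frac1{1-t}\Bigr)\le2j\,2^j\omega(2^{-j}).\tag{5}$$

Since $F_{z,0}(r)=r$, the piecewise linear function $\tilde H(r)=r+\sum_{j\le J}M_j(r)$ dominates $F_{z,J}$. It also has $\tilde H(0)=0$ and $\tilde H(1)=1$. Hence $H(r)=\min_{[r,1]}\tilde H$ is a continuous distribution function with $H\ge F_{z,J}$.

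The functions $H$ and $\tilde H$ differ only on intervals where $H$ is constant and $\tilde H$ takes equal values at both ends. On such an interval $I$ we have $\int_I\tilde H'=0$, so $\int_I(\tilde H'-1)^2\ge|I|=\int_I(H'-1)^2$. It follows that
$$\|H'-1\|_2\le\|\tilde H'-1\|_2\le\sum_{j\le J}\|M_j'\|_2.\tag{6}$$

Let $T''\sim H$. We have $T\ge T'-2^{-J}$, and $T'$ stochastically dominates $T''$. The p-values are nondecreasing in the test values. Monotonicity of $\phi_y$ thus gives $\Phi(F_z)\ge\Phi(B)$, where $B$ is the law of $T''-2^{-J}$.

Shifting $\mathcal U$ by $2^{-J}$ moves it by $2^{-J}$ in total variation. With (4), this gives
$$d_{TV}(B^{\otimes N},\mathcal U^{\otimes N})\le N2^{-J}+\sqrt N\|H'-1\|_2 .$$
Combining (3), (6) and (5) proves (2). ∎

### A.2 Proof of Lemma 2

We may take $\mu=0$. Suppose that all $\|\theta_z\|^2\le r\le1$, and let $f:\mathcal X\to[0,1]$ have $P_yf=p$.

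Let $f_k$ be the symmetric tensor representing the degree-$k$ Hermite component of $f$, normalized so that $\|f_k\|$ is the $L^2$ norm of that component. The Hermite expansion of $e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ gives
$$P_zf-P_yf=\sum_{k\ge1}\frac{\langle f_k,\theta_z^{\otimes k}\rangle}{\sqrt{k!}}.$$
Write $f_k\theta$ for the contraction along one index. Then $\langle f_k,\theta_z^{\otimes k}\rangle^2\le r^{k-1}\|f_k\theta_z\|^2$, and the hypothesis gives $\mathbb E\|f_k\theta_Z\|^2\le\sigma^2\|f_k\|^2$. By Cauchy–Schwarz and $\sum_{k\ge1}1/k!<2$,
$$\mathbb E(P_Zf-P_yf)^2\le\frac{2\sigma^2}r\sum_{k\ge1}r^k\|f_k\|^2 .$$
Gaussian hypercontractivity (Nelson, 1973) states that $\sum_{k\ge0}r^k\|f_k\|^2\le\|f\|_{L^{1+r}(P_y)}^2$. Since $0\le f\le1$, we obtain
$$\omega(p)\le2\sigma^2r^{-1}p^{2/(1+r)}.$$

For (i), take $r=1/J$. As $2/(1+r)\ge2-2r$, we get $\omega(2^{-J})\le8J\sigma^24^{-J}$, and (1) applies.

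For (ii), take $r=3/5$, so that $\omega(p)\le4\sigma^2p^{5/4}$. Letting $J\to\infty$ in (2) gives the claim with $C_0=\sum_{j\ge1}\sqrt{8j\,2^{-j/4}}$. ∎

### A.3 Proof of Lemma 3

**(i)** Distinct nonzero $\kappa$ give non-proportional vectors $(\kappa,\kappa^2)$. Each of the $Q-1$ directions has $Q^2/q$ blocks, and distinct blocks share at most one point. Each block carries $2q$ affine functions. The proof of (ii) shows that the $2Q^3$ parameter choices give distinct centres.

On a block, a centre takes the form $t\mapsto\operatorname{Tr}(\beta_2t^2+\beta_1t+\beta_0)+b$. This is $\mathbb F_2$-affine because $t\mapsto t^2$ is additive.

**(ii)** The difference $f$ of two centres has the form of a centre, with parameters not all zero. If $a_0\ne0$, summing over $u_2$ first gives $|\sum_u(-1)^{f(u)}|=Q$. Then $f=1$ on at least a fraction $(1-1/Q)/2\ge3/8$ of $V$. If $a_0=0$, then $f$ is balanced or identically one. Both bounds follow for two centres.

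The graphs of two distinct leaves share at most $q/2$ points. Their total variation distance is thus at least $1/2$, and their squared Euclidean distance is at least $1/q$.

A leaf and a centre are at total variation distance at least $1-q/Q^2\ge3/4$. Their Euclidean distance is at least $q^{-1/2}-Q^{-1}\ge Q^{-1}$.

**(iii)** Put $h(u)=g(u,y(u))$ and expand
$$h(u)=\sum_{\xi\in V}\hat h(\xi)(-1)^{\operatorname{Tr}(\xi_1u_1+\xi_2u_2)} .$$
Let $\Gamma^\perp=\{a:\operatorname{Tr}(at)=0\text{ for all }t\in\Gamma\}$, which has $Q/q$ elements. Averaging over blocks of direction $\kappa$ preserves the character $\xi$ if $\xi_1\kappa+\xi_2\kappa^2\in\Gamma^\perp$, and annihilates it otherwise. By Parseval's identity,
$$\mathbb E(R_Zg-R_yg)^2=\sum_{\xi\ne0}\hat h(\xi)^2\;\mathbb P_{\kappa\ne0}\bigl(\xi_1\kappa+\xi_2\kappa^2\in\Gamma^\perp\bigr).$$
A nonconstant polynomial of degree at most two takes each value at most twice. So at most $2Q/q$ values of $\kappa$ satisfy the condition, and $\kappa=0$ is one of them. The probability is at most $(2Q/q-1)/(Q-1)\le2/q$. Finally, $\sum_\xi\hat h(\xi)^2=R_y(g^2)$. ∎

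### A.4 Proof of Theorem 1

Let $C_1\ge4$ be a large constant depending only on $\alpha$. Take the power of two $q\in[C_1\lambda\ell,2C_1\lambda\ell)$ and the power of two $Q$ with $4Q^3\le K<32Q^3$. If $K\ge256\,C_1^3(\lambda\ell)^3$, then $Q\ge q\ge4$.

Use the centres and leaves as labels. There are at most $4Q^3$ of them. We complete the problem to $K$ classes with Dirac masses at new points in the discrete case, and with Gaussians having mutually distant means in the Gaussian case.

For a centre $y$, let $\mathcal Z$ be the set of its restrictions to blocks, so that $|\mathcal Z|\ge Q^3/(2q)$. It suffices to show that $\pi_y\ge(1-\alpha)/2$ for every centre, because then
$$\mathcal E\ge\frac1K\cdot2Q^3\cdot\frac{Q^3}{2q}\cdot\frac{1-\alpha}2\ge\frac{(1-\alpha)K}{2048\,q}.$$
Set
$$J_1=\Bigl\lceil\log_2\frac{4N}{1-\alpha}\Bigr\rceil,\qquad J_2=\Bigl\lceil\log_2\frac{4nm}{1-\alpha}\Bigr\rceil .$$
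Both $N2^{-J_1}$ and $nm2^{-J_2}$ are at most $(1-\alpha)/4$. Since $N\ge16$, we also have $J_1\le C\log N$, $J_2\le C\log(n+m)$ and $2^{J_2}\le Cnm$. In each case below, the remaining error term is at most $(1-\alpha)/4$ once $C_1$ is large.

**Any $K$.** Let $\nu$ be uniform on $V\times\mathbb F_2$, and set $P_z=(1-4\delta)\nu+4\delta R_z$. This problem is $\delta$-separated by Lemma 3(ii). For a centre $y$ we have $R_y\le2\nu$, hence $R_y\le2P_y$. Also $P_z\ll P_y$ for $z\in\mathcal Z$. Lemma 3(iii) gives $\omega(p)\le64\delta^2p/q$.

- For monotone rules, use (2) with $J_1$. The remaining term is at most $\sqrt{128\lambda J_1^3/q}$, and $q\ge C_1\lambda\log^3N$.
- For arbitrary rules, use (1) with $J_2$. The remaining term is at most $8\sqrt{2^{J_2}\lambda/q}$, and $q\ge C_1\lambda nm$.

**The range $K\le N^{3/2}$.** Set $P_z=\mathcal N(4\delta QR_z,I)$. By Lemma 3(ii), the means are at least $3\delta$ apart. With $\varphi$ the standard normal density, the total variation distances are then at least
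$$\int_{-3\delta/2}^{3\delta/2}\varphi\ge3\delta\,\varphi(3/8)\ge\delta.\tag{7}$$
Here $\theta_z=4\delta Q(R_z-R_y)$. Since $R_y(w^2)\le\|w\|^2/Q^2$, Lemma 3(iii) allows $\sigma^2=32\delta^2/q$. For $z\in\mathcal Z$ we have $\|R_z-R_y\|^2=1/q-1/Q^2$. As $Q^2\le N$, this gives $\|\theta_z\|^2\le16/(C_1\ell)$.

- For monotone rules, this is at most $3/5$ for large $C_1$. Lemma 2(ii) has error term $C_0\sqrt{32\lambda/q}$, and $q\ge C_1\lambda$.
- For arbitrary rules, it is at most $1/J_2$ for large $C_1$. Lemma 2(i) has remaining term $16\sqrt{\lambda J_2/q}$, and $q\ge C_1\lambda\log(n+m)$. ∎

### A.5 Proof of Proposition 1

On $\mathbb F_2^d$, take the $2^d$ Dirac masses and the uniform laws on the $2(2^d-1)$ affine hyperplanes. These laws are $1/2$-separated, and their average is uniform. The posterior probability of a hyperplane $y$ is therefore constant on $y$.

If the true class is a point of $y$, all $n+m$ scores for $y$ are tied. Then $\mathbf p(y)$ has the null law, and $y$ is kept with probability at least $1-\alpha$. Each point lies on $2^d-1$ hyperplanes, so
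$$\mathcal E\ge(1-\alpha)\frac{2^d(2^d-1)}K\ge(1-\alpha)\frac K9.\qquad∎$$

### A.6 Proofs of Lemmas 4 and 5

**Lemma 4.** The quantities $P_z(A_{yy'})-P_y(A_{yy'})$ and $P_z(A_{y'y})-P_{y'}(A_{y'y})$ sum to at least $\delta$. So in each pair, at least one label beats the other. Moreover, $z$ beats every other label. Any $k$ labels different from $z$ thus have $\sum b_y\ge\binom k2+k$, and one of them has $b_y\ge k/2$. ∎

**Lemma 5.** Realize the null law with independent uniform variables, whose empirical distribution functions are $\hat F_{\rm test}$ and $\hat F_{\rm cal}$. Then
$$D\le\sup_t(\hat F_{\rm test}(t)-t)+\sup_t(t-\hat F_{\rm cal}(t)).$$
By Massart (1990), such a one-sided supremum for $k$ points exceeds $x$ with probability at most $e^{-2kx^2}$, provided this bound is at most $1/2$. Taking $x=\tau/2$ proves the first claim, which is trivial if $e^{-N\tau^2/2}>1/2$.

For the second claim, let $j$ test scores and $i$ calibration scores be at least $a$. If $j\ge1$, then $p_{(j)}\le i/n$. Since $D\ge0$, we have $D\ge j/m-i/n$ in all cases. Hoeffding's inequality gives $\mathbb P(D\le\tau)\le e^{-N(\gamma-\tau)_+^2}$. Finally, $(\gamma-\tau)_+^2\ge\gamma^2/2-\tau^2$. ∎

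### A.7 Proof of Lemma 6

We define independent centred Gaussian processes $G_0,G_1,\dots$ on $\mathcal S$. Let $G_0(u)=\langle g,u\rangle$, with $g$ a standard Gaussian vector. Let $B_k$ be $G_k$ clipped to $[-3,3]$. The process $16(G_k-B_k)$ is centred by symmetry, and we give $G_{k+1}$ its covariance.

All variances remain at most one, since a standard normal variable $\zeta$ satisfies
$$\mathbb E(|\zeta|-3)_+^2\le2\varphi(3)\int_0^\infty t^2e^{-3t}dt<\frac1{256}.$$
With independent uniform signs $\varepsilon_k$, put
$$W=\frac16\sum_{k\ge0}2^{-k}\varepsilon_kB_k,\qquad\text{so that }|W|\le1 .$$

Fix $\Delta$, and let $s_k$ be the standard deviation of $\langle\Delta,G_k\rangle$. Then $s_0=\|\sum_u\Delta(u)u\|$. If $s_0=0$, the symmetry of $W$ proves the claim. Otherwise, since $s_k\le\|\Delta\|_1$ for all $k$, there is a first $k$ with $s_{k+1}\le2s_k$. For this index, $s_k\ge2^ks_0$.

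The variable $\langle\Delta,G_k-B_k\rangle$ has standard deviation $s_{k+1}/16\le s_k/8$. By Chebyshev's inequality, its absolute value exceeds $s_k/2$ with probability at most $1/16$. Also $\mathbb P(|\langle\Delta,G_k\rangle|\ge s_k)>5/16$. Hence $|\langle\Delta,B_k\rangle|\ge s_k/2$ with probability at least $1/4$.

The $k$-th term of $\langle\Delta,W\rangle$ is therefore at least $s_0/12$ with probability at least $1/8$. The sum of the other terms is independent of it and symmetric, so it is nonnegative with probability at least $1/2$. ∎

### A.8 Proofs of Theorem 2 and Corollary 1

**The score.** For each $y$, let $u_y(x)=K^{-1/2}(\mathbf 1_{A_{yy'}}(x))_{y'\ne y}$. This map has finite range in the unit ball. Draw, once and for all, independent copies $W_{y,1},W_{y,2},\dots$ of the function of Lemma 6 on that range.

To score a point $x$, draw an index $I\ge1$ with $\mathbb P(I=i)=1/(i(i+1))$. Then draw a Bernoulli variable $B$ with mean $(1+W_{y,I}(u_y(x)))/2$, and set
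$$s(x,y)=B-2I.$$
The event $\{s\ge1-2i\}$ equals $\{I<i\}\cup\{I=i,B=1\}$. Its probability under $P_z$ minus its probability under $P_y$ is thus
$$\frac{(P_z-P_y)(W_{y,i}\circ u_y)}{2i(i+1)}.\tag{8}$$
By Lemma 5, the set $\mathcal C$ is valid for every realization of the $W_{y,i}$.

**The size.** Fix the true label $z$. For $y\ne z$, put $\rho_y=\|(P_z-P_y)u_y\|$, so that $\rho_y^2\ge\delta^2b_y/(4K)$. Let $i_y$ be the first $i$ for which the numerator of (8) is at least $\rho_y/12$. Lemma 6, applied to the image of $P_z-P_y$ under $u_y$, gives $\mathbb P(i_y=i)\le(15/16)^{i-1}$.

Given the $W_{y,i}$, Lemma 5 applies with $\gamma=\rho_y/(48i_y^2)$ and $e^{N\tau^2}=4/\alpha^2$. Average over the $W_{y,i}$ and use Lemma 4. With $C_2=16\cdot48^2$, the expected number of wrong labels is at most
$$\frac4{\alpha^2}\sum_{i\ge1}\Bigl(\frac{15}{16}\Bigr)^{i-1}\sum_{k\ge1}\exp\Bigl(-\frac{\lambda k}{C_2Ki^4}\Bigr)
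\le\frac{4C_2K}{\alpha^2\lambda}\sum_{i\ge1}i^4\Bigl(\frac{15}{16}\Bigr)^{i-1}=\frac{CK}\lambda .$$
After averaging over $z$, some realization of the $W_{y,i}$ meets this bound. This proves Theorem 2. ∎

**Corollary 1.** Sufficiency follows from Theorem 2. For necessity, take $P_1=\mathcal N(0,I)$ and $P_z=\mathcal N(3\delta e_z,I)$ for $z\ge2$. This problem is $\delta$-separated by (7). Lemma 2(ii) applies to $y=1$ with $\sigma^2=9\delta^2/(K-1)$, since $9\delta^2\le3/5$. Therefore
$$\mathcal E\ge\frac{\pi_1}2\ge\frac12\Bigl(1-\alpha-3C_0\sqrt{\lambda/(K-1)}\Bigr).$$
So $\mathcal E\le\varepsilon$ forces $\lambda\ge(1-\alpha-2\varepsilon)^2(K-1)/(9C_0^2)$. ∎

### A.9 Proof of Theorem 3

If $Y=y$, each competitor objects with probability at most $\beta$, by Lemma 5. By Markov's inequality, $y$ is excluded with probability at most $\alpha$.

Now take $\tau^2=\delta^2/12$, so that $\beta=2e^{-\lambda/24}$, and let $Y=z$. By Lemma 5 with $\gamma=\delta/2$, a label that beats $y$ fails to object with probability at most $e^{\lambda/12-\lambda/8}=\beta/2$.

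If $b_y>2\beta K/\alpha$, keeping $y$ requires more than half of these $b_y$ labels not to object. By Markov's inequality, this has probability at most $\beta$. By Lemma 4, at most $4\beta K/\alpha$ wrong labels have $b_y\le2\beta K/\alpha$. Hence
$$\mathcal E\le\beta K+\frac{4\beta K}\alpha\le\frac{10}\alpha Ke^{-\lambda/24}.\qquad∎$$
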